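# Computationally Optimal Inference in Crowdsourced Classification with Rare Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ok, Oh, Shin and Yi proved that belief propagation (BP) matches the MAP estimator in the Dawid–Skene model once the number of workers per task exceeds a constant depending on the crowd. We study what efficient algorithms can achieve below that constant, on the same random regular assignments of bounded degree. Our lower bounds are reductions from noisy sparse parity and assume its conjectured exponential hardness.

For a class of crowds defined by a third-moment condition, we show that no subexponential-time algorithm has a smaller error rate than BP, up to a term that vanishes as the redundancy grows. This error rate is an explicit function of two signal-to-noise ratios. For every value of these ratios, the class contains crowds on which the MAP error vanishes, so we obtain the exact size of the largest computational gap. For the spammer–hammer crowd with a fraction $\delta$ of hammers, we find the exact exponent of the redundancy that efficient algorithms need, with or without gold tasks. They can need $\delta^{-2+o(1)}$ workers per task where the MAP estimator needs little more than $\delta^{-1}$.

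## 1 Introduction

A requester who buys labels from a crowd receives answers of unknown and uneven quality. The usual remedy is to ask several workers about each task and to weight their answers by how reliable they appear. The Dawid–Skene model [2] turns this into a Bayesian inference problem. Its optimal solution, the maximum a posteriori (MAP) estimator, involves a sum over exponentially many labelings.

Ok, Oh, Shin and Yi [1] asked whether an efficient algorithm can do as well. Suppose each task goes to $\ell$ random workers, each worker answers $r$ tasks, and reliabilities have law $\pi$. They proved that BP is asymptotically as accurate as the MAP estimator when $\ell\ge C_{r,\pi}$. They left open the case of smaller $\ell$, where their experiments suggested that BP remains optimal.

One might hope to improve their theorem by removing the condition on $\ell$, or by replacing BP with a better efficient algorithm wherever it fails. Under a hardness hypothesis for noisy parities, we show that neither is possible in general:

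> *When experts are rare, BP can be far from the MAP estimator, and yet no efficient algorithm improves on it.*

**Contribution.** Let $\mu$ and $q$ be the first two moments of $2p-1$, where $p\sim\pi$. The two relevant signal-to-noise ratios are $h=\ell\mu^2$ and $\lambda=(\ell-1)(r-1)q^2$. The value $\lambda=1$ is the *spectral barrier* of [1, 3]. We prove three results.

1. At large redundancy, BP has error at most an explicit number $\mathcal E$ determined by $h$ and $\lambda$. If the third absolute moment of the crowd is small, no subexponential-time algorithm has asymptotically smaller error.
2. For every $(h,\lambda)$, some crowd of this kind has vanishing MAP error. The largest computational gap is therefore exactly $\mathcal E$, both below and above the spectral barrier.
3. For the spammer–hammer crowd, we locate the impossible, hard and easy phases exactly on the polynomial scale, for every fraction of gold tasks.

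The main obstacle is that the model leaves almost no room for gadgets. In any crowd, the pairwise correlation of a worker's errors is at least as large as every higher-order correlation, so no worker behaves like a long parity check. The first- and second-order information is what BP uses, and a reduction must reproduce it without knowing the secret. We do so by writing the corresponding posterior exactly as a mixture of uniform distributions on large subcubes, and planting the secret in a subcube.

**Related work.** BP for crowdsourcing was proposed in [4], following the iterative algorithm of Karger, Oh and Shah [3]. The closest earlier work is that of Schmidt and Zdeborová [5]. They found priors for which approximate message passing is suboptimal in a dense limit of the model, and they studied sparse instances numerically. Their results concern message passing and do not bound other algorithms.

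The fixed-point equation that defines $\mathcal E$ is familiar from block models [6, 7], and our upper bound for BP is a variant of that analysis. In rank-one estimation, message passing is known to be optimal among first-order methods [8] and among constant-degree polynomials [9]. The Kesten–Stigum threshold of the block model has been derived from the low-degree conjecture [10]. Reductions from planted clique [11, 12] and from noisy linear equations [13, 14] apply to all efficient algorithms, but they typically treat growing degrees and lose growing factors in the threshold. We know of no earlier reduction that identifies the limiting error rate of efficient estimation in a hard phase where that rate is nontrivial.

We borrow several tools:

- Expanding a planted constraint into parities is standard [15, 20], and multiplying overlapping equations is the resolution step of [14].
- The Gaussian (Hubbard–Stratonovich) decomposition of an Ising measure into product measures is used as in [21].
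- Grothendieck's inequality was applied to sparse inference in [22].
- The entropy argument with revealed labels follows [23, 24], and our guessing step is a form of soft covering [25].
- The oracle that sees the labels on a distant boundary is that of [1].

**Organization.** Section 2 gives the model and the hypothesis. Section 3 states the results. Section 4 proves them from six lemmas, which are proved in Section 5. Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Crowdsourced Classification Problem

There is a set $V$ of $n$ tasks with independent uniform labels $s_i\in\{\pm1\}$. The assignment $G$ is a uniformly random simple $(\ell,r)$-regular bipartite graph between the tasks and $n\ell/r$ workers. Worker $u$ has an independent reliability $p_u\sim\pi$. Given $p_u$, each of her answers $A_{iu}$ independently equals $s_i$ with probability $p_u$. Put $\theta=2p_u-1$ and
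$$m_j=\mathbb E\theta^j,\qquad \mu=m_1,\qquad q=m_2,\qquad \nu=\mathbb E|\theta|^3 .$$

We also allow each task to be *gold*, independently with a fixed probability $\omega\in[0,1)$. The labels of gold tasks are given to the estimator. The model of [1] is the case $\omega=0$.

List the tasks of worker $u$ in $r$ slots, and let $z\in\{\pm1\}^r$ record the products $A_{iu}s_i$. Write $z_T=\prod_{j\in T}z_j$. We say that $u$ *answers through the channel* $f$ if $z$ has density $f$ with respect to the uniform distribution. Averaging over $p_u$ shows that Dawid–Skene workers answer independently through
$$f(z)=\mathbb E\prod_{j=1}^r(1+\theta z_j)=\sum_{T\subseteq[r]}m_{|T|}\,z_T. \tag{1}$$

### 2.2 MAP Estimator and Belief Propagation

The error rate of an estimator is $P_{\rm err}(\hat s)=\frac1n\sum_i\Pr[\hat s_i\ne s_i]$, where the probability includes the choice of $G$. For fixed $(\ell,r,\pi)$ define
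$$e_{\rm MAP}=\limsup_{n\to\infty}\min_{\hat s}P_{\rm err}(\hat s),\qquad e_{\rm BP}=\limsup_{n\to\infty}P_{\rm err}(\hat s^{\rm BP}),\qquad e_{\rm eff}=\inf_{\hat s}\liminf_{n\to\infty}P_{\rm err}(\hat s).$$
The infimum is over all randomized algorithms running in time $e^{o(n)}$. All estimators know $\pi$. As in [1], $\hat s^{\rm BP}$ is the sum-product algorithm for the factors (1), run for $\log\log n$ iterations from uniform messages. Gold labels are clamped. Clearly $e_{\rm eff}\le e_{\rm BP}$.

The neighborhood that BP reads is a tree with probability tending to one, and on a tree BP computes the exact posterior. This gives the following fact, which underlies Theorem 2 of [1].

**Property 1.** *For every fixed depth, $e_{\rm BP}$ is at most the error probability of any rule that estimates the root of the $(\ell,r)$-regular tree from the answers and gold labels within that depth.*

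### 2.3 Noisy Sparse Parity

Let $\sigma\in\{\pm1\}^N$ be uniform. An *equation of arity $k$* consists of independent uniform indices $i_1,\dots,i_k\in[N]$ and a sign $y=\sigma_{i_1}\cdots\sigma_{i_k}e$, where $e\in\{\pm1\}$ is independent noise. Equations are *planted* if $\mathbb Ee=1/2$ and *null* if $\mathbb Ee=0$. Null equations are independent of $\sigma$.

**Hypothesis X.** *For every $\beta>0$ there are arbitrarily large odd $k$ with the following property. For every sufficiently large constant $\Delta$, every algorithm running in time $\exp(N\Delta^{-\beta})$ distinguishes $\Delta N$ planted equations of arity $k$ from $\Delta N$ null equations with advantage tending to zero as $N\to\infty$.*

This is a quantitative form of the assumptions of Feige and Alekhnovich [15, 16]. The best known algorithms take time exponential in roughly $N\Delta^{-2/(k-2)}$ [17, 18]. This tradeoff is conjectured to be optimal (see [14, Section 4]), and sum-of-squares refutation provably needs degree $\Omega(N\Delta^{-2/(k-2)}/\log\Delta)$ [19]. Hypothesis X does not require the exponent $2/(k-2)$. It requires only an exponent that can be made arbitrarily small by increasing $k$.

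We allow algorithms to be non-uniform, so the real parameters of the model can be supplied to polynomially many bits. Computing with this precision changes the discrete distributions below by a vanishing amount in total variation, and we ignore it.

## 3 Performance of Efficient Algorithms

We always let $n\to\infty$ first, with constant degrees, and then let the redundancy grow. A *weak family* with parameters $h,\lambda\in[0,\infty)$ is a sequence of triples $(\ell,r,\pi)$ with $\mu>0$ and
$$\ell\to\infty,\qquad 2\le r=o(\ell),\qquad \ell\mu^2\to h,\qquad(\ell-1)(r-1)q^2\to\lambda. \tag{2}$$
The symbol $o(1)$ refers to the limit along the family. The symbol $o_n(1)$ and the abbreviation w.h.p. refer to $n\to\infty$ for a fixed member with $\ell$ large.

### 3.1 Computational Optimality of BP

Let $Z$ be standard normal, with distribution function $\Phi$. Define
$$\psi(\tau)=\mathbb E\tanh(\tau+\sqrt\tau Z),\qquad F(\tau)=h+\lambda\big(\omega+(1-\omega)\psi(\tau)\big).$$
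Let $\tau_*$ be the largest nonnegative solution of $\tau=F(\tau)$, and put
$$\mathcal E=(1-\omega)\,\Phi(-\sqrt{\tau_*}).$$
Finally, set
$$B=h+\lambda+3\sqrt h+3\sqrt\lambda,\qquad \eta_0=(1-\omega)\,e^{-6B-3\sqrt B}.$$
We say that a weak family has *rare experts* if there are constants $\gamma\in(0,1)$ and $\eta\in(0,\eta_0)$ such that, for all large $\ell$,
$$2^r\le\ell,\qquad 2^r\nu\le\ell^{-\gamma},\qquad \ell\nu^2(2-\eta)^r\le\ell^{-\gamma}. \tag{3}$$

**Theorem 1.** *Consider a weak family with parameters $(h,\lambda)$.*

*(a) Unconditionally, $e_{\rm BP}\le\mathcal E+o(1)$.*

*(b) If the family has rare experts and Hypothesis X holds, then $e_{\rm eff}\ge\mathcal E-o(1)$. Hence $e_{\rm eff}$ and $e_{\rm BP}$ both converge to $\mathcal E$.*

Condition (3) involves $\pi$ only through $\nu$, and it allows arbitrary experts and adversaries. To interpret its last part, suppose a fraction $g$ of the labels were known. The moments of order three and higher would then contribute a signal-to-noise ratio of at most about $\ell\nu^2(1+g)^r$ to each remaining task. We require this to be small at $g=1-\eta$. It may still be large at $g=1$, and the MAP estimator can exploit that.

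### 3.2 Size of the Computational Gap

**Theorem 2.** *Fix $h,\lambda\ge0$. Let $r\to\infty$ and $\ell=r^28^r$. Let a worker be perfect ($\theta=1$) with probability $4^{-r}$, and otherwise let*
$$\theta=\sqrt{h/\ell}\ \pm\ \big(\lambda/(\ell r)\big)^{1/4}$$
*with a fair sign. This is a weak family with parameters $(h,\lambda)$ and rare experts, and $e_{\rm MAP}\le 8/r$ for large $r$.*

*Consequently, under Hypothesis X, the maximum of $\limsup\,(e_{\rm eff}-e_{\rm MAP})$ over all weak families with parameters $(h,\lambda)$ equals $\mathcal E$.*

Take $\omega=0$. Since $\mathcal E>0$ for all finite $h$ and $\lambda$, there is no absolute constant $C$ for which the conditions $\ell\mu^2\ge C$ and $(\ell-1)(r-1)q^2\ge C$ guarantee that some efficient algorithm matches the MAP estimator.

When also $h=0$, we have $\mathcal E=1/2$ exactly for $\lambda\le1$. Above the spectral barrier, BP therefore beats random guessing on every weak family. At or below it, there are families on which the MAP estimator labels almost every task correctly and no efficient algorithm beats random guessing by a fixed margin.

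### 3.3 Phase Diagram of the Spammer–Hammer Crowd

In the spammer–hammer crowd of [3], a worker is perfect with probability $\delta$ and otherwise answers at random.

**Theorem 3.** *Fix $\alpha>0$, $c\in(0,1)$ and $\omega\in[0,1)$. Consider the spammer–hammer crowd with $\ell=\lceil\delta^{-\alpha}\rceil$ and $r=\lfloor c\log_2(1/\delta)\rfloor$, as $\delta\to0$.*

*(a) If $\alpha<2-c$, then $e_{\rm MAP}\to(1-\omega)/2$.*

*(b) If $2-c<\alpha<2-c\log_2(1+\omega)$, then $e_{\rm MAP}\to0$, while $e_{\rm eff}\to(1-\omega)/2$ under Hypothesis X.*

*(c) If $\alpha>2-c\log_2(1+\omega)$, then $e_{\rm BP}\to0$.*

The value $(1-\omega)/2$ is the error of guessing on all non-gold tasks. BP is thus computationally optimal in all three phases. With no gold and $c$ close to one, the hard phase covers almost the whole range $\delta^{-1}\ll\ell\ll\delta^{-2}$. Its upper end is the redundancy at which majority voting already succeeds.

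## 4 Proofs of Theorems

### 4.1 Proof of Theorem 1(a)

We first record the shape of $\psi$. The function $\operatorname{sech}$ is the characteristic function of a random variable $\xi$ with $\mathbb E\xi^2=1$. A change of measure gives
$$1-\psi(\tau)=e^{-\tau/2}\,\mathbb E\operatorname{sech}(\sqrt\tau Z)=\mathbb E\,e^{-\tau(1+\xi^2)/2}.$$
So $\psi$ is increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=1$. It follows that $\tau_*>0$ exactly when $h+\lambda\omega>0$ or $\lambda>1$. In that case $F(\tau)/\tau$ is strictly decreasing.

The posterior mean of a uniform sign $s$ given $R\sim N(\tau s,\tau)$ is $\tanh R$. Hence
$$\mathbb E\tanh^2(\tau+\sqrt\tau Z)=\psi(\tau),\qquad \mathbb E|\tanh(\tau+\sqrt\tau Z)|=1-2\Phi(-\sqrt\tau). \tag{4}$$

In the *cavity tree*, every task has $\ell-1$ child workers and every worker has $r-1$ child tasks. The regular tree differs only in that its root has $\ell$ children. The following lemma is proved in Section 5.1.

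**Lemma 1.** *Let the workers of either tree answer through a permutation-symmetric channel whose moments $\mu=\mathbb Ez_1$ and $q=\mathbb Ez_1z_2$ satisfy (2). For each grandchild $j$ of the root $i$, let $X_j$ be the conditional mean of $s_j$ given an observation of its subtree, made in the same way for all $j$. Put $g=\mathbb EX_j^2$ and*
$$R=\sum_{u\text{ child of }i}A_{iu}\Big(\mu+q\sum_{j\text{ child of }u}A_{ju}X_j\Big).$$
*Then $s_iR$ is a sum of i.i.d. terms with mean $v=\mu^2+(r-1)q^2g$ and second moment $(1+o(1))v$, uniformly in the observation. If $g\to\bar g$, then $s_iR$ converges in law to $N(\tau,\tau)$, where $\tau=h+\lambda\bar g$.*

If $\tau_*=0$, the claim follows from Property 1 by guessing on non-gold tasks. Assume $\tau_*>0$.

Let $g_d$ be the second moment of the posterior mean of the root of the cavity tree, given the answers and gold labels within depth $2d$. It increases to a limit $g_\infty\ge\omega$. Apply Lemma 1 with $g=g_d$, and put $t=(\ell-1)v$. Cauchy–Schwarz gives
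$$g_{d+1}\ge\frac{(\mathbb E s_iR)^2}{\mathbb ER^2}\ge\frac{t}{t+1+o(1)} .$$
Since $\mu>0$, this shows $g_\infty>0$. Write $\lambda_\ell=(\ell-1)(r-1)q^2$, so that $t\ge\lambda_\ell g_d$. Letting $d\to\infty$ and dividing by $g_\infty$ gives $\lambda_\ell g_\infty\ge\lambda_\ell-1-o(1)$.

Consider any subsequence of the family along which $g_\infty\to\bar g$, and put $\tau=h+\lambda\bar g$. Then $\tau\ge h+\max\{\lambda\omega,\lambda-1\}>0$. Choose $d=d(\ell)$ with $g_\infty-g_d\le1/\ell$. The posterior mean has mean squared error no larger than that of $\tanh R$, so Lemma 1 and (4) give
$$g_{d+1}\ge\omega+(1-\omega)\big(2\,\mathbb E\tanh(s_iR)-\mathbb E\tanh^2R\big)\to\omega+(1-\omega)\psi(\tau).$$
Hence $\tau\ge F(\tau)$, and therefore $\tau\ge\tau_*$.

On the regular tree, estimate a non-gold root by the sign of $R$. The error tends to $(1-\omega)\Phi(-\sqrt\tau)\le\mathcal E$. Property 1 completes the proof. ∎

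### 4.2 Proof of Theorem 1(b)

Fix $\gamma$ and $\eta$ as in (3), and fix $\eta_1\in(\eta,\eta_0)$. Fix an odd $k\ge1+2/\gamma$ supplied by Hypothesis X for $\beta=\gamma/3$. None of these depends on $\ell$. Put
$$N=\lfloor\eta_1n\rfloor,\qquad\kappa=1/\log\ell,\qquad\rho=\ell^{-\gamma/2}.$$
We will turn an estimator with error below $\mathcal E$ into a test on $5\ell N$ equations.

We work in the configuration model, in which the workers' slots are filled by a uniformly random arrangement of $\ell$ copies of each task. The result is simple with probability bounded away from zero as $n\to\infty$, and conditionally on this it is uniform [26]. Statements that hold w.h.p. therefore survive this conditioning.

**Splitting the channel.** For a function on $\{\pm1\}^r$, let $\|\cdot\|$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. Put $a=\mu/(1-\kappa)$, $J=q/(1-\kappa)$ and
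$$\phi(z)=a\sum_jz_j+J\sum_{j<j'}z_jz_{j'},\qquad f_0=\frac{e^{\phi}}{\mathbb E_{\rm unif}\,e^{\phi}} .$$
Since $r\le\log_2\ell$, we have $\|\phi\|\le\ell^{-1/2+o(1)}$. Expanding the exponential gives
$$\|f_0-1-\phi\|\le\ell^{-1+o(1)}. \tag{5}$$

Define $f_1=1+\sum_{T\ne\emptyset}c_Tz_T$ by $f=(1-\kappa)f_0+\kappa f_1$. Then
$$\kappa(f_1-1)=\sum_{|T|\ge3}m_{|T|}z_T-(1-\kappa)(f_0-1-\phi).$$
Since $|m_j|\le\nu$ for $j\ge3$, it follows from (3) and (5) that
$$c_T=c_T'+c_T'',\qquad|c'_T|\le\nu/\kappa,\qquad\sum_T|c''_T|\le\ell^{-1+o(1)},\qquad\sum_T|c_T|\le\ell^{-\gamma+o(1)}. \tag{6}$$
In particular, $f_1$ is a probability density for large $\ell$.

**An equivalent experiment.** We generate the model in three steps.

*Step 1.* Draw $G$, $s$ and the gold set. Independently call each worker *ordinary* with probability $1-\kappa$, and *residual* otherwise. Ordinary workers answer through $f_0$.

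*Step 2.* Choose a set $S$ of tasks by the following lemma, proved in Section 5.2.

**Lemma 2.** *There is a randomized polynomial-time procedure that reads $s$, the gold set, and the tasks and answers of the ordinary workers, and outputs a set $S$ of non-gold tasks such that:*

*(i) $|S|=N$ w.h.p., and otherwise $S=\emptyset$;*

*(ii) $s_S$ is uniform conditionally on $G$, the gold set, the set of ordinary workers, their answers, $S$ and $s_{V\setminus S}$;*

*(iii) each task in $S$ occupies at least $(1-\ell^{-1/3})\kappa\ell$ slots of residual workers.*

*Step 3.* For a residual worker $u$, let $S_u\subseteq[r]$ be the set of her slots holding tasks in $S$. Call a nonempty $T\subseteq[r]$ *long* for $u$ if $|T\cap S_u|\ge2k^2$, and *short* otherwise. Independently give each residual worker a role:

| Role | Probability | Channel |
|---|---|---|
| guessed | $1/2$ | $1+2\sum_{T\text{ short}}c_Tz_T$ |
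| parity $T$, for each long $T$ | $\lvert c_T\rvert/\rho$ | $1+\rho\operatorname{sgn}(c_T)z_T$ |
| blank | the remainder | $1$ |

By (6), these are valid probabilities and channels. Their mixture is $f_1$ for every value of $S_u$. The graph, labels, gold set and answers therefore have exactly the Dawid–Skene law.

We call this the *planted experiment*. The *null experiment* is the same, except that parity workers answer uniformly. The *record* of an experiment consists of $G$, the gold set, all types and roles, $S$, $s_{V\setminus S}$, and the answers of all workers who are not guessed.

The next three lemmas are proved in Sections 5.3–5.5. The first produces the record from equations.

**Lemma 3.** *There is a randomized polynomial-time map from $4\ell N$ equations of arity $k$ to a record with the following property. If the equations are planted (respectively null), then the pair (record, $\sigma$) is within $o_n(1)$ in total variation of the pair (record, $s_S$) in the planted (respectively null) experiment.*

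The second says that the answers missing from the record carry little information.

**Lemma 4.** *W.h.p., $\displaystyle\Lambda:=4\sum_{u\text{ residual}}\ \sum_{T\text{ short for }u}c_T^2\le n\ell^{-\gamma/2}$.*

The third says that ordinary workers alone do not permit an error below $\mathcal E$, even with exponentially many attempts. Write $\operatorname{ov}(x)=\frac1n\sum_is_ix_i$, so that $\mathbb E\operatorname{ov}(\hat s)=1-2P_{\rm err}(\hat s)$.

**Lemma 5.** *Let all workers answer through $f_0$, on the uniform simple graph. Let $x^1,\dots,x^L\in\{\pm1\}^n$ be any randomized function of the graph, the answers and the gold labels, with $\log L\le3n\ell^{-\gamma/2}$. Then, uniformly over such functions,*
$$\mathbb E\max_t\operatorname{ov}(x^t)\le1-2\mathcal E+o(1)+o_n(1).$$

**The test.** Fix $\varepsilon>0$ and a member of the family with $\ell$ large. Suppose that $\hat s$ runs in time $e^{o(n)}$ and has $P_{\rm err}(\hat s)\le\mathcal E-\varepsilon$ for infinitely many $n$. Given $5\ell N$ equations, do the following.

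1. Build a record from the first $4\ell N$ equations, identifying $S$ with $[N]$. If this fails or $G$ is not simple, output a fair coin.
2. Complete the record $L=\lceil\exp(2n\ell^{-\gamma/2})\rceil$ times, giving the guessed workers fresh uniform answers each time. Run $\hat s$ on the graph, answers and gold labels of each completion, obtaining $x^1,\dots,x^L$.
3. For a candidate $x$, let $w(x)$ be the average of $2y\,x_{i_1}\cdots x_{i_k}$ over the last $\ell N$ equations, truncated to $[-1,1]$. Using the real odd root, compute
$$\Theta=\max_{t\le L}\Big\{\frac1n\sum_{i\notin S}s_ix^t_i+\frac Nn\,w(x^t)^{1/k}\Big\}\in[-1,1].$$
Answer "planted" with probability $(1+\Theta)/2$.

For large $\ell$ and $n$, the running time is at most $\exp(3n\ell^{-\gamma/2})\le\exp(N(5\ell)^{-\gamma/3})$.

Apply Hoeffding's inequality and a union bound over the $2^N$ values of $x_S$. W.h.p., for all $x$, the value $w(x)$ is within $4/\sqrt\ell$ of $(\frac1N\sum_{i\in S}\sigma_ix_i)^k$ in the planted case, and within $4/\sqrt\ell$ of $0$ in the null case. The odd root is uniformly continuous on $[-1,1]$. So, up to $o(1)$, the expression in braces equals $\operatorname{ov}(x^t)$ in the planted case and $\frac1n\sum_{i\notin S}s_ix_i^t$ in the null case. Here and below we set $s_S=\sigma$, and expectations are conditional on $G$ being simple.

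**The planted case.** Condition on the record and on $s$. Let $P$ be the true law of the guessed workers' answers, and let $U$ be the uniform law. By Parseval's identity and independence across workers, $1+\chi^2(P\|U)\le e^\Lambda$.

Let $\bar P$ be the law of $L$ independent completions, one of which, in a uniformly random position, is drawn from $P$ while the others are drawn from $U$. Its density with respect to $U^{\otimes L}$ is an average of $L$ independent copies of $dP/dU$. Hence
$$\chi^2(\bar P\,\|\,U^{\otimes L})=\chi^2(P\|U)/L\le e^\Lambda/L,$$
which is $o_n(1)$ w.h.p. by Lemma 4.

We may therefore analyze the test as though one completion were a true Dawid–Skene sample. The maximum over $t$ is at least the value at that completion. For infinitely many $n$, this gives
$$\mathbb E\,\Theta\ge1-2\mathcal E+2\varepsilon-o(1)-o_n(1). \tag{7}$$

**The null case.** Let $t^*$ attain the maximum in $\Theta$. The vector $\sigma$ is independent of the whole run, so $\mathbb E\sum_{i\in S}\sigma_ix_i^{t^*}=0$. Therefore
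$$\mathbb E\,\Theta\le\mathbb E\max_t\operatorname{ov}(x^t)+o(1)+o_n(1).$$

In the null experiment, whatever $S$ and $s$ are, each residual worker is guessed with probability $1/2$ and all residual answers are uniform. The list $x^1,\dots,x^L$ is thus a randomized function of $G$, the gold labels, the set of ordinary workers and their answers. These data can be generated from the data of Lemma 5 by discarding the answers of a random set of workers. Hence
$$\mathbb E\,\Theta\le1-2\mathcal E+o(1)+o_n(1). \tag{8}$$

The $o(1)$ terms in (7) and (8) do not depend on $\hat s$. For large $\ell$, the test therefore has advantage at least $\frac\varepsilon2\Pr[G\text{ is simple}]$ for infinitely many $N$. This contradicts Hypothesis X with $\Delta=5\ell$. ∎

### 4.3 Proof of Theorem 2

We use the following bound, proved in Section 5.6.

**Lemma 6.** *If $f\le2$ and $m_j\ge\delta>0$ for $1\le j\le r$, then $e_{\rm MAP}\le8r/(\ell\delta^22^r)$.*

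Every weak family with rare experts has $f\le2$ for large $\ell$, because $\|f-1\|\le r\mu+r^2q+2^r\nu\to0$.

Put $\delta=4^{-r}$. Then
$$\mu=\delta+(1-\delta)\sqrt{h/\ell},\qquad q=\delta+(1-\delta)\big(h/\ell+\sqrt{\lambda/(\ell r)}\big).$$
Since $\ell r\delta^2=r^32^{-r}\to0$, the limits (2) hold. Also $\nu=\delta+O(\ell^{-3/4})=O(4^{-r})$. Thus
$$2^r\nu=O(2^{-r}),\qquad\ell\nu^2(2-\eta)^r=O\big(r^2(1-\eta/2)^r\big).$$
This gives (3) for any $\eta\in(0,\eta_0)$ and a small enough $\gamma$.

The imperfect workers have a law that is symmetric about a nonnegative point, so all their moments are nonnegative. Hence $m_j\ge\delta$ for every $j$, and Lemma 6 gives $e_{\rm MAP}\le8/r$. Theorem 1(b) shows that the gap of this family tends to $\mathcal E$. Theorem 1(a) shows that no weak family with these parameters has a larger limiting gap. ∎

### 4.4 Proof of Theorem 3

Here $m_j=\nu=\delta$ for all $j\ge1$, and $2^r\delta\le\delta^{1-c}\to0$.

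(a) Reveal all labels except that of one non-gold task. For each of its workers, the two possible answer densities are at least $1-\delta$, and their difference has mean square $2^{r+1}\delta^2$. Their Bhattacharyya coefficient is therefore at least $1-2^r\delta^2$. Since $\ell2^r\delta^2\to0$, the two laws of all the answers merge in total variation. The error on this task tends to $1/2$.

(b) Since $\alpha<2$, this is a weak family with $h=\lambda=0$. Hence $\eta_0=1-\omega$ and $\mathcal E=(1-\omega)/2$. The first two conditions in (3) hold because $c<1<\alpha$. For the third,
$$\ell\nu^2(2-\eta)^r\le2\,\delta^{\,2-\alpha-c\log_2(2-\eta)},$$
and the exponent is positive when $\eta$ is close enough to $1-\omega$. So Theorem 1 applies. Finally, $\alpha>2-c$ gives $\ell\delta^22^r/r\to\infty$, and Lemma 6 gives $e_{\rm MAP}\to0$.

(c) On the tree, suppose a worker of the root has $\Gamma$ gold tasks among her other tasks. Give her vote weight $2^\Gamma$ if she answers all of them correctly, and weight zero otherwise. Her weighted vote times the root's label has mean $\delta\,\mathbb E2^\Gamma=\delta(1+\omega)^{r-1}$. Its second moment is at most
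$$\mathbb E\,4^\Gamma(\delta+2^{-\Gamma})\le2(1+\omega)^{r-1}.$$
By Chebyshev's inequality, the weighted majority errs with probability at most $2/(\ell\delta^2(1+\omega)^{r-1})$, which tends to zero. Now apply Property 1. ∎

## 5 Proofs of Lemmas

### 5.1 Proof of Lemma 1

Put $Y_j=s_jX_j$. These variables are i.i.d. and independent of the vectors $z$ of the root's workers. They satisfy $|Y_j|\le1$ and $\mathbb EY_j=\mathbb EY_j^2=g$. With the root in slot 1, one worker contributes
$$z_1\Big(\mu+q\sum_{j=2}^rz_jY_j\Big)$$
to $s_iR$. This has mean $v$ and second moment
$$v+2\mu^2q(r-1)g+q^3(r-1)(r-2)g^2=(1+O(r|q|))\,v .$$
By (2), $\mu\to0$ and $r|q|=O(\sqrt{r/\ell})\to0$. The terms are therefore uniformly $o(1)$, while the mean and variance of their sum both tend to $\tau$. Lindeberg's theorem gives the claim when $\tau>0$, and Chebyshev's inequality gives it when $\tau=0$. ∎

### 5.2 Proof of Lemma 2

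Given $G$ and the ordinary answers, and before any gold label is revealed, the posterior of $s$ is proportional to
$$\exp\big(b^\top s+\tfrac12s^\top Ms\big). \tag{9}$$
Here $b_i$ is $a$ times the sum of the ordinary answers on task $i$. For $i\ne i'$, the entry $M_{ii'}$ is $J$ times the sum of the products of two answers on $i$ and $i'$ given by the same ordinary worker. The diagonal of $M$ is zero.

**Bounds on $b$ and $M$.** Let $\|M\|_{\infty\to1}=\max_{x,x'\in\{\pm1\}^n}x^\top Mx'$. Condition on $G$, $s$ and the set of ordinary workers, and fix $x,x'$. Then $x^\top Mx'=J\sum_uQ_u$, where the $Q_u$ are independent. Each $Q_u$ is a linear combination of the products $z_jz_{j'}$, $j<j'$, with coefficients in $\{0,\pm2\}$. By (5),
$$|Q_u|\le r^2,\qquad|\mathbb EQ_u|\le r(r-1)J+\ell^{-1+o(1)},\qquad\mathbb EQ_u^2\le(2+o(1))\,r(r-1).$$

There are at most $n\ell/r$ ordinary workers. Also $Jr^2\to0$ and $\ell(r-1)J^2\to\lambda$. So, for every fixed $t>0$,
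$$\log\mathbb E\,e^{t\,x^\top Mx'}\le(t\lambda+t^2\lambda+o(1))\,n .$$
A union bound over the $4^n$ pairs shows that w.h.p.
$$\|M\|_{\infty\to1}\le(\lambda+t\lambda+2/t+o(1))\,n.$$

In the same way, $\log\mathbb Ee^{t\,x^\top b}\le(th+t^2h/2+o(1))n$, so w.h.p. $\|b\|_1\le(h+th/2+1/t+o(1))n$. Optimizing $t$ in each bound gives, w.h.p.,
$$\|b\|_1+\|M\|_{\infty\to1}\le(B+o(1))\,n. \tag{10}$$

**Removing the interaction.** Grothendieck's inequality [27] gives
$$\max\{\langle-M,X\rangle:X\succeq0,\ X_{ii}=1\}\le1.8\,\|M\|_{\infty\to1}.$$
By semidefinite duality, we can find in polynomial time a diagonal matrix $D$ with $M+D\succeq0$ and $\operatorname{tr}D\le2\|M\|_{\infty\to1}$. Its entries are nonnegative because $M_{ii}=0$. It depends only on $M$.

Draw $\zeta\sim N((M+D)s,\,M+D)$. Relative to $N(0,M+D)$, this law has density
$$\exp\big(s^\top\zeta-\tfrac12s^\top Ms-\tfrac12\operatorname{tr}D\big).$$
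Multiplying by (9) cancels the quadratic term. So, once we also condition on $\zeta$, the labels are independent, and $s_i$ has law $e^{\upsilon_is_i}/(2\cosh\upsilon_i)$, where $\upsilon=b+\zeta$.

**Removing the fields.** Independently declare task $i$ *free* with probability $\exp(-|\upsilon_i|-\upsilon_is_i)$. The joint conditional probability that $i$ is free and has a given label is $e^{-|\upsilon_i|}/(2\cosh\upsilon_i)$. This is the same for both labels. Hence, given also the set of free tasks and all other labels, the free labels are uniform.

Let $S$ consist of the first $N$ free non-gold tasks that satisfy (iii), and let $S=\emptyset$ if there are fewer than $N$. Condition (iii) can be checked from the ordinary workers' tasks, since every task has degree $\ell$. The selection does not use the free labels, so (ii) holds.

**Counting free tasks.** Condition on $G$, $s$ and the ordinary answers, and assume (10). Then
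$$\sum_i\mathbb E|\upsilon_i|\le\|b\|_1+\|Ms\|_1+\operatorname{tr}D+\sum_i\sqrt{D_{ii}}\le\big(3B+\sqrt{2B}+o(1)\big)n .$$
Task $i$ is free with probability at least $\mathbb Ee^{-2|\upsilon_i|}$, and the gold set is independent of the free set. By Jensen's inequality, the expected number of free non-gold tasks is at least $(\eta_0-o(1))n$. The coordinates $\zeta_i$ and $\zeta_{i'}$ are independent unless $i$ and $i'$ share a worker. So this number has variance at most $\ell rn$.

It remains to discard the tasks that violate (iii). W.h.p., all but a vanishing fraction of the tasks have $\ell$ distinct workers. Given $G$, the number of residual slots of such a task is $\mathrm{Bin}(\ell,\kappa)$. By Chebyshev's inequality, it violates (iii) with probability at most $\ell^{-1/3}/\kappa=o(1)$. These events are again independent for tasks that share no worker.

Applying Chebyshev's inequality to both counts leaves at least $(\eta_0-o(1))n\ge N$ eligible tasks w.h.p. This proves (i). ∎

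### 5.3 Proof of Lemma 3

**A second arity.** Keep $\ell N$ equations of arity $k$. Among the other $3\ell N$, pair up equations that have the same first index, and multiply each pair. At most $N$ equations remain unpaired, so we obtain at least $\ell N$ products. The pairing uses only first indices. The products are therefore independent equations of arity $2k-2$, with noise mean $1/4$ in the planted case and $0$ in the null case.

Since $k$ is odd, $k$ and $2k-2$ are coprime. So every integer that is at least $2k^2$ is a sum of copies of $k$ and $2k-2$.

**Order of generation.** Draw the types of the workers, the tasks of the ordinary workers, the gold set, a provisional label vector and the ordinary answers. Run the procedure of Lemma 2, and stop if $S=\emptyset$. Discard the provisional labels on $S$ and regard $\sigma$ as the labels there. By Lemma 2(ii), this leaves the joint law unchanged.

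The residual slots must now receive a uniform arrangement of the unused copies of the tasks. First draw which of these slots hold tasks in $S$, and fill all the others. This determines the sets $S_u$, so the roles can be drawn. The remaining slots must be filled by sampling without replacement from the unused copies of tasks in $S$, and we may fill them in any order.

For each parity worker $u$ with set $T$, partition $T\cap S_u$ into blocks of sizes $k$ and $2k-2$. We fill these blocks first.

**Filling a block.** Let $n_i\le\ell$ be the current number of unused copies of $i\in S$, and put $K=\sum_in_i$. For a block of size $t$, read the next unused equation $(i_1,\dots,i_t;y)$ of arity $t$. Accept it with probability
$$\prod_{j=1}^t\frac{\big(n_{i_j}-\#\{j'<j:i_{j'}=i_j\}\big)_+}{\ell}.$$
Repeat until an equation is accepted, and place its indices in the block.

The accepted indices have exactly the law of $t$ draws without replacement. The noise of the accepted equation keeps its law and remains independent of all indices. Each attempt succeeds with probability $K(K-1)\cdots(K-t+1)/(N\ell)^t$. Once all blocks are filled, fill the remaining slots directly.

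**Answers.** Blank workers answer uniformly. For a parity worker, multiply together $\operatorname{sgn}(c_T)$, the known labels in the slots $T\setminus S_u$, and the signs $y$ of her blocks. The result equals $\operatorname{sgn}(c_T)$ times the product of the labels in $T$, times independent noise.

In the planted case, this noise has a known mean of at least
$$2^{-r/(k-1)}\ge\ell^{-1/(k-1)}\ge\rho .$$
Multiply by a further independent sign that lowers this mean to exactly $\rho$. Then draw her answers uniformly, subject to their product over $T$ being the resulting sign. She answers through $1+\rho\operatorname{sgn}(c_T)z_T$ in the planted case, and uniformly in the null case.

**Supply of equations.** With an unlimited supply of equations, this simulation is exact. By (6), each worker is a parity worker with probability at most $\ell^{-\gamma/2+o(1)}$. So w.h.p. the parity workers have at most $\ell^{1-\gamma/3}N$ slots in total.

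By Lemma 2(iii), we then have $K\ge\kappa\ell N/2+2k$ whenever a block is filled. Every attempt succeeds with probability at least $(\kappa/2)^{2k}$. The number of equations read is therefore dominated by a sum of i.i.d. geometric variables with total mean at most
$$(2\log\ell)^{2k}\,\ell^{1-\gamma/3}N\le\ell N/2 .$$
By the law of large numbers, the supply suffices w.h.p. ∎

### 5.4 Proof of Lemma 4

At most $2^{r-|S_u|}(r+1)^{2k^2}$ sets are short for $u$, and $(r+1)^{2k^2}=\ell^{o(1)}$. By (6),
$$\Lambda\le\ell^{o(1)}\Big(\nu^2\sum_{u\text{ residual}}2^{r-|S_u|}+\frac n\ell\Big).$$

W.h.p. there are $(\kappa+o_n(1))\ell n$ residual slots. By Lemma 2(i) and (iii), tasks in $S$ then occupy a fraction $x\ge\eta$ of them, provided $\ell$ is large. The choice of $S$ does not use the arrangement of tasks in residual slots. So these slots form a uniformly random subset of the residual slots, of a given size.

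The variables $2^{r-|S_u|}$ are bounded. They have conditional mean $(2-x)^r+o_n(1)$ and pairwise covariances $o_n(1)$. By Chebyshev's inequality, their sum is w.h.p. at most $n\ell(2-\eta)^r$. The last condition in (3) now gives $\Lambda\le n\ell^{-\gamma+o(1)}$. ∎

### 5.5 Proof of Lemma 5

**Replacing the list by revealed labels.** Let $\mathcal D$ consist of the graph, the answers, the gold labels and the list. Let $t^*$ maximize $\operatorname{ov}(x^t)$. Let $U_x$ reveal each label independently with probability $x$, and let $U_x^{(i)}$ be the same observation with coordinate $i$ omitted.

Conditional entropy is multilinear in the revealing probabilities of the individual coordinates. The chain rule therefore gives
$$\frac d{dx}H(s\mid\mathcal D,U_x)=-\sum_iH(s_i\mid\mathcal D,U_x^{(i)}).$$
The same identity holds when we also condition on $t^*$. Subtract the two identities and integrate up to $x_0=\ell^{-\gamma/4}$:
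$$\int_0^{x_0}\sum_iI(s_i;t^*\mid\mathcal D,U^{(i)}_x)\,dx\le I(s;t^*\mid\mathcal D)\le\log L .$$
So for some $x\le x_0$, the average of these mutual informations over $i$ is at most $3\ell^{-\gamma/4}$.

The vector $x^{t^*}$ is a function of $(\mathcal D,t^*)$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\operatorname{ov}(x^{t^*})\le\frac1n\sum_i\mathbb E\Big|\mathbb E[s_i\mid\mathcal D,t^*,U_x^{(i)}]\Big|\le\frac1n\sum_i\mathbb E\Big|\mathbb E[s_i\mid\mathcal D,U_x^{(i)}]\Big|+\sqrt{6\ell^{-\gamma/4}} .$$
In the last expression the list can be dropped from $\mathcal D$, since it is conditionally independent of $s$. Replacing $U_x^{(i)}$ by $U_{x_0}$ can only increase that expression.

It thus suffices to bound the expected absolute posterior mean of a label when the gold probability is $\omega'=1-(1-\omega)(1-x_0)=\omega+o(1)$.

**The oracle.** On the cavity tree, let $g_d$ be the second moment of the posterior mean of the root, given the answers and gold labels within depth $2d$ and all labels at depth $2d$. By the Markov property, $g_d$ decreases to a limit $g_\infty$. Choose $d=d(\ell)$ with $g_d-g_\infty\le1/\ell$. Pass to any subsequence of the family along which $g_\infty\to\bar g$, and put $\tau=h+\lambda\bar g$.

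Let $\mu_0$ and $q_0$ be the first two moments of $f_0$. By (5), they satisfy (2). Consider a child worker $u$ of the root $i$, whose child tasks have posterior means $X_j$ of the kind just defined. Her contribution to the likelihood of $s_i$ is the multilinear extension of $f_0$, evaluated at $(A_{iu}s_i,(A_{ju}X_j)_j)$. By (5), half her log-likelihood ratio equals
$$A_{iu}\Big(\mu_0+q_0\sum_jA_{ju}X_j\Big)+A_{iu}\epsilon_u,\qquad|\epsilon_u|\le\ell^{-1+o(1)},$$
where $\epsilon_u$ depends only on $(A_{ju}X_j)_j$.

Under $f_0$ we have $|\mathbb E[z_1\mid z_2,\dots,z_r]|\le\ell^{-1/2+o(1)}$. The terms $s_iA_{iu}\epsilon_u$ are therefore independent, with means at most $\ell^{-3/2+o(1)}$ in absolute value and variances at most $\ell^{-2+o(1)}$. Their sum tends to zero in probability.

By Lemma 1, $s_i$ times half the total log-likelihood ratio converges in law to $N(\tau,\tau)$. This holds on both trees. On the cavity tree it gives
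$$\bar g=\lim g_{d+1}=\omega+(1-\omega)\psi(\tau).$$
So $\tau=F(\tau)$, and hence $\tau\le\tau_*$. On the regular tree, by (4), the expected absolute posterior mean of the root tends to
$$\omega+(1-\omega)\big(1-2\Phi(-\sqrt\tau)\big)\le1-2\mathcal E .$$

In $G$, the neighborhood of depth $2d+2$ of a given task is a tree with probability $1-o_n(1)$. Revealing its boundary labels can only increase the expected absolute posterior mean, and it makes all data outside the neighborhood irrelevant. The bound for the regular tree therefore holds for $G$. ∎

### 5.6 Proof of Lemma 6

Let $s'\ne s$, and consider a worker for whom the two labelings differ on a nonempty set $E$ of slots. Let $f^E$ be $f$ with those coordinates negated. With expectations taken under the uniform distribution,
$$\mathbb E(f-f^E)^2=4\sum_{T:\,|T\cap E|\text{ odd}}m_{|T|}^2\ge2^{r+1}\delta^2 .$$
Since $(\sqrt f+\sqrt{f^E})^2\le8$,
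$$1-\mathbb E\sqrt{ff^E}=\tfrac12\,\mathbb E\big(\sqrt f-\sqrt{f^E}\big)^2\ge2^r\delta^2/8 .$$

Put $\varepsilon=8r/(\ell\delta^22^r)$. If $s'$ differs from $s$ on at least $\varepsilon n$ tasks, then at least $\varepsilon n\ell/r$ workers have $E\neq\emptyset$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $s'$ is at least as likely as $s$ is at most
$$\exp\big(-\varepsilon n\ell\,2^r\delta^2/(8r)\big)=e^{-n}.$$
A union bound over $2^n$ labelings shows that the maximum likelihood labeling has error rate at most $\varepsilon+o_n(1)$. The MAP estimator does at least as well. ∎

## 6 Conclusion and Discussion

Under Hypothesis X, the theorem of [1] cannot be extended to all redundancies by any efficient algorithm. For weak crowds with rare experts, BP nevertheless attains the best error rate possible in subexponential time. Some hardness assumption is unavoidable here, since the estimator in Lemma 6 could be computed in polynomial time if P = NP.

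The results have three limitations. First, optimality holds up to a term that vanishes as $\ell\to\infty$. Our examples have large constant degrees, so they do not conflict with the small-degree experiments of [1]. Second, the guessing step takes exponential time, so polynomial hardness of noisy parity is not enough for this proof. Third, the workload must be logarithmic, because the parity decomposition needs $2^r\nu$ to be small.

It would also be interesting to find the best value of $\eta_0$. Theorem 3 shows that our value is optimal when $h=\lambda=0$. In general, density evolution suggests $(1-\omega)(1-\psi(\tau_*))$. Our method does not reach that value, because Lemma 2 reveals more about the labels than BP learns.
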